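\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Lto}{\xrightarrow{\mathcal{L}}}
\newcommand\name[1]{\textup{\texttt{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Quadratic Potential for Top-Two Thompson Sampling\\ with Information-Directed Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Gaussian best-arm identification, an efficient experiment must divide its samples in proportions that depend on the unknown means. Qin and You proved that top-two Thompson sampling with information-directed selection converges to these proportions, with a convergence time of finite expectation, whenever the means are distinct. We give a short, self-contained proof of their theorem. It follows a single quantity, the chi-square divergence of the empirical allocation from the optimal one, whose drift under information-directed selection has a closed form. The proof needs no sufficient-exploration lemma, no prior consistency result and no empirical balance equation. It treats unequal variances directly and shows that the convergence time has an exponential tail. One further argument gives finite expectation when suboptimal arms are tied.
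\end{abstract}

\section{Introduction}

An experimenter who wants to find the best of several noisy alternatives has to decide how often to measure each one. For Gaussian arms with known variances, several formulations of this problem lead to the same vector of proportions $\bm p^*$ \citep{Glynn2004,GarivierK16,Russo2020}. Since $\bm p^*$ depends on the unknown means, it has to be learned during the experiment.

Top-two Thompson sampling (\name{TTTS}), due to \citet{Russo2020}, nominates two arms from the posterior in each round and lets a coin decide between them. Information-directed selection (\name{IDS}), due to \citet{You2023} and \citet{QinYou}, weights the two sides of the coin by the posterior variances of the two arms. The main theorem of \citet[Theorem~5]{QinYou} says that the resulting parameter-free algorithm, \name{TTTS-IDS}, converges to $\bm p^*$ in a sense strong enough to control the expected sample complexity. This paper gives a simpler proof of that theorem.

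\subsection{Motivations}

\paragraph{Removing the exploration stage.}
The standard analysis of top-two algorithms was developed by \citet{Qin2017}, \citet{Shang2020} and \citet{Jourdan2022}. It begins by showing that every arm receives at least about $\sqrt{t}$ of the first $t$ samples. From this it deduces that the posterior concentrates on the best arm, and only then does it study the proportions. \citet{QinYou} import the core of the first two steps from \citet{Shang2020}. We show that under \name{IDS} both steps can be skipped.

\paragraph{Treating the optimality conditions together.}
The vector $\bm p^*$ is characterized by an information balance condition and a stationarity condition. \citet[Appendix~E]{QinYou} first prove an empirical version of stationarity and use it to bound the share of the best arm. They then show that ratios of sample counts correct themselves after an overshoot. Their proof takes four propositions and twelve lemmas, six of which are quoted from earlier papers. \citet{Jourdan2023} follow the same route for an $\varepsilon$-best-arm algorithm. Other optimal algorithms have been analyzed in continuous time, through fluid equations with forced exploration \citep{Bandyopadhyay2024} or through a Lyapunov function for a differential inclusion \citep{Liu2025}. We work in discrete time and use each optimality condition once, as an identity satisfied by $\bm p^*$.

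\subsection{Contributions and Organization}

\begin{enumerate}
\item \textit{We reduce convergence under \name{IDS} to a count of rounds.} A quadratic potential shows that the allocation converges if the nominated pair is rarely oversampled, whatever rule nominates it (Proposition~\ref{prop:ids}).

\item \textit{We prove the theorem of Qin and You at full strength.} One ratio of Gaussian tails shows that \name{TTTS} rarely nominates an oversampled pair (Proposition~\ref{prop:ttts}). This gives their theorem, with an exponential tail for the convergence time (Theorem~\ref{thm:main}). The only outside result used is the Azuma--Hoeffding inequality.

\item \textit{We extend the theorem to tied suboptimal arms.} A separate short argument covers every instance with a unique best arm (Theorem~\ref{thm:ties}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:model} describes the model and states the theorem. Section~\ref{sec:potential} presents the two propositions behind it, and Section~\ref{sec:extensions} gives extensions. Appendix~\ref{app:main} contains the entire proof of Theorem~\ref{thm:main}. Appendix~\ref{app:ties} is needed only for ties.

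\section{Best-Arm Identification in Gaussian Models}\label{sec:model}

\subsection{Problem Formulation}

There are $K\ge 2$ arms. The $n$th pull of arm $i\in[K]$ returns $Y_{i,n}\sim N(\theta_i,\sigma_i^2)$, and all these rewards are independent. The variances $\sigma_i^2>0$ are known and may differ. The means are fixed and unknown. The best arm is unique, and we label it $1$.

In round $t=0,1,\dots$ the algorithm pulls an arm $I_t$. Let $\Hist_t$ be the $\sigma$-field generated by all observations and random choices before round $t$. Let $N_{t,i}$ be the number of pulls of arm $i$ before round $t$, and let $\overline Y_{i,n}$ be the average of $Y_{i,1},\dots,Y_{i,n}$. Write
\[
p_{t,i}\triangleq\frac{N_{t,i}}{t},\qquad
\theta_{t,i}\triangleq\overline Y_{i,N_{t,i}},\qquad
v_{t,i}\triangleq\frac{\sigma_i^2}{N_{t,i}}.
\]
The prior is flat. As usual, the first $K$ rounds pull each arm once, so that the posterior is proper. For $t\ge K$, the posterior $\Pi_t$ is the law of a vector $\bm\vartheta$ with independent coordinates $\vartheta_i\sim N(\theta_{t,i},v_{t,i})$.

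\paragraph{The optimal allocation.}
The target $\bm p^*$ is the strictly positive probability vector that satisfies the following two conditions, where $v_i^*\triangleq\sigma_i^2/p_i^*$.
\begin{enumerate}
\item \textbf{Information balance}:
\begin{equation}\label{eq:balance}
\frac{\theta_1-\theta_j}{\sqrt{v_1^*+v_j^*}}=\frac{\theta_1-\theta_k}{\sqrt{v_1^*+v_k^*}}\qquad\text{for all } j,k\ne1.
\end{equation}
\item \textbf{Stationarity}:
\begin{equation}\label{eq:stationarity}
p_1^*=\sum_{j\ne1}p_j^*\,\frac{v_1^*}{v_j^*}.
\end{equation}
\end{enumerate}
These are the conditions in \citet[Theorem~1]{QinYou}, and they have exactly one solution.\footnote{Put $\Delta_j=\theta_1-\theta_j$. Condition~\eqref{eq:balance} says that $v_j^*/v_1^*=s\Delta_j^2-1$ for all $j\neq 1$ and a common $s>1/\min_{j\ne1}\Delta_j^2$. Condition~\eqref{eq:stationarity} then reads $\sum_{j\ne1}\sigma_j^2/(s\Delta_j^2-1)^2=\sigma_1^2$. The left side decreases continuously and strictly from $\infty$ to $0$. This determines $s$, hence the ratios $p_j^*/p_1^*$, hence $\bm p^*$.}

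\begin{definition}[$\mathcal L$-convergence, \citealt{QinYou}]
For $\epsilon>0$, let
\[
T_\epsilon\triangleq\inf\bigl\{n\ge1:\ \|\bm p_t-\bm p^*\|_2\le\epsilon\text{ for all }t\ge n\bigr\}.
\]
We write $\bm p_t\Lto\bm p^*$ if $\E[T_\epsilon]<\infty$ for every $\epsilon>0$.
\end{definition}

A random variable $Z\ge0$ has an \emph{exponential tail} if there are constants $C,c>0$ with $\Prob(Z>n)\le Ce^{-cn}$ for all $n\ge0$. Finite sums and positive multiples of such variables have exponential tails too.

\subsection{Top-Two Thompson Sampling with Information-Directed Selection}

Let $\alpha_{t,i}\triangleq\Pi_t(\vartheta_i=\max_k\vartheta_k)\in(0,1)$. Each round $t\ge K$ of \name{TTTS-IDS} has two steps.
\begin{enumerate}
\item \textbf{Nomination} (\name{TTTS}). Draw a leader from the distribution $(\alpha_{t,1},\dots,\alpha_{t,K})$. Keep drawing from it until a different arm, the challenger, appears. The ordered pair $J_t$ of leader and challenger has the law
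\begin{equation}\label{eq:q}
q_t(i,j)\triangleq\Prob\bigl(J_t=(i,j)\mid\Hist_t\bigr)=\frac{\alpha_{t,i}\,\alpha_{t,j}}{1-\alpha_{t,i}},\qquad i\ne j.
\end{equation}
\item \textbf{Selection} (\name{IDS}). If $J_t=(i,j)$, pull $i$ with probability $v_{t,i}/(v_{t,i}+v_{t,j})$, and pull $j$ otherwise.
\end{enumerate}

\subsection{Convergence to the Optimal Allocation}

\begin{theorem}\label{thm:main}
Let the means $\theta_1,\dots,\theta_K$ be distinct. Under \name{TTTS-IDS}, the time $T_\epsilon$ has an exponential tail for every $\epsilon>0$. In particular, $\bm p_t\Lto\bm p^*$.
\end{theorem}

The last assertion is Theorem~5 of \citet{QinYou}. The exponential tail also gives almost sure convergence, which is their Theorem~2, and finiteness of all moments of $T_\epsilon$, which they obtain in their Appendix~E. The proof is in Appendix~\ref{app:main}.

\section{A Quadratic Potential}\label{sec:potential}

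\subsection{A Sufficient Condition for Convergence under \name{IDS}}

Our potential is $V_t\triangleq\sum_iN_{t,i}^2/p_i^*$. It measures the chi-square divergence of $\bm p_t$ from $\bm p^*$:
\begin{equation}\label{eq:chi}
\frac{V_t}{t^2}-1=\sum_{i}\frac{(p_{t,i}-p_i^*)^2}{p_i^*}\ \ge\ \|\bm p_t-\bm p^*\|_2^2.
\end{equation}
It is therefore enough to show that $V_t$ grows by at most about $2t$ per round. We will see that, up to a bounded term, its expected growth given the nominated pair is $2R_t(J_t)$, where
\[
R_t(i,j)\triangleq\frac{v_i^*+v_j^*}{v_{t,i}+v_{t,j}}.
\]
This is the number of rounds that the allocation $\bm p^*$ would need in order to estimate $\theta_i-\theta_j$ with the current precision.

\begin{definition}[Oversampled pair]
The pair $(i,j)$ is $\epsilon$-oversampled in round $t\ge K$ if $R_t(i,j)>(1+\epsilon)t$. Let $B_\epsilon$ be the total number of rounds $t\ge K$ in which $J_t$ is $\epsilon$-oversampled.
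\end{definition}

\begin{proposition}[A sufficient condition for convergence]\label{prop:ids}
Suppose that any non-anticipating rule nominates the pairs and \name{IDS} selects within them. If $B_\epsilon$ has finite expectation for every $\epsilon>0$, then so does $T_\epsilon$ for every $\epsilon>0$. The same implication holds for exponential tails.
\end{proposition}

\subsection{Oversampled Pairs under \name{TTTS}}

\begin{proposition}[Oversampled pairs are rarely nominated]\label{prop:ttts}
Let $\epsilon>0$, and let $i,j$ be arms with $\theta_i\ne\theta_j$. Under \name{TTTS}, there is a constant $\eta>0$ such that
\[
\Prob\bigl(J_t=(i,j),\ R_t(i,j)>(1+\epsilon)t\bigr)\le(2Kt+1)\,e^{-\eta^2t/2}\qquad\text{for all }t\ge K.
\]
\end{proposition}

The reason is that the order of an oversampled pair is much more certain than the claim that its leader is best. If the leader is suboptimal, arm $1$ keeps that claim in doubt. If the leader is arm $1$, optimality of $\bm p^*$ guarantees that some pair $(1,k)$ is not oversampled, and arm $k$ does so.

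\subsection{Discussions}

\paragraph{Why no exploration lemma is needed.}
A pair that contains a rarely pulled arm has a large variance, and hence a small $R_t$. Such a pair is harmless for the potential, however poorly that arm is estimated. The only pairs to exclude are those in which both arms already have of order $t$ samples. Exploration of all arms comes out at the end, as a consequence of \eqref{eq:chi}.

\paragraph{Relation to earlier arguments.}
The closest earlier idea is in \citet[Appendix~E]{QinYou}. They compute the increments of a \emph{signed} sum of squared sampling efforts, using the same cancellation in the \name{IDS} probabilities that we use. That quantity controls stationarity alone. With the positive weights $1/p_i^*$, a sum of squares controls the whole allocation.

The other ingredients are known. Lemma~\ref{lem:weak} restates the fact that $\bm p^*$ solves the maximin allocation problem \citep{Glynn2004,GarivierK16}, and the multipliers in its proof are rescaled versions of the dual variables of \citet{QinYou}. Bounding a challenger's probability by a ratio of posterior tails goes back to \citet{Russo2020} and \citet{Shang2020}. Proving convergence of averages through the drift of a squared distance is classical \citep{Blackwell1956}.

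\section{Extensions}\label{sec:extensions}

\subsection{Dealing with Tied Suboptimal Arms}

Distinct means enter the proof only through the hypothesis of Proposition~\ref{prop:ttts}. For a tied pair, we adapt the method of \citet{AgrawalGoyal2017} for Thompson sampling, which charges unwanted rounds to pulls of the best arm.

\begin{theorem}\label{thm:ties}
Under \name{TTTS-IDS}, $\bm p_t\Lto\bm p^*$ at every instance with a unique best arm.
\end{theorem}

The proof is in Appendix~\ref{app:ties}. The sufficient condition for fixed-confidence optimality in \citet[Theorem~3]{QinYou} asks for $\mathcal L$-convergence at every instance with a unique best arm. Theorem~\ref{thm:ties} verifies it on this whole class.

\begin{remark}[Tails under ties]
Theorem~\ref{thm:ties} asserts finite expectation only. Ties are known to obstruct exponential bounds: \citet[Theorem~4]{LiWan2026} show that a consistent procedure that converges to $\bm p^*$ at all instances cannot have an exponentially small error probability when two suboptimal means are equal.
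\end{remark}

\subsection{Greedy Nomination}

Theorem~\ref{thm:main} also holds when the leader $i$ is the empirically best arm and the challenger minimizes $(\theta_{t,i}-\theta_{t,j})/\sqrt{v_{t,i}+v_{t,j}}$ over $j\ne i$. This is the \name{EB-KKT-IDS} algorithm of \citet{QinYou}. In the notation of Appendix~\ref{app:main}, its nominated pair satisfies $|\hat z_{ij}|\le\hat z_{ik}$ for all $k\ne i$, which is incompatible with \eqref{eq:gap}. So Proposition~\ref{prop:ttts} holds for this rule, and the rest of the proof is unchanged.

\section{Conclusion}

Convergence of \name{TTTS-IDS} follows from two facts. Under \name{IDS}, a weighted sum of squared counts can grow too fast only through oversampled pairs. Under \name{TTTS}, such pairs are rarely nominated. The exact drift identity relies on the Gaussian form of the selection rule, and we leave open whether an equally simple potential exists for other exponential families.

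\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminary}

\paragraph{Gaussian tails.}
Let $\varphi$ be the standard normal density and $Q(u)\triangleq\int_u^\infty\varphi(x)\,dx$. For $x,b\ge0$ we have $\varphi(x+b)\le e^{-b^2/2}\varphi(x)$. Integrating gives
\begin{equation}\label{eq:shift}
Q(u+b)\le e^{-b^2/2}\,Q(u)\qquad\text{for }u,b\ge0.
\end{equation}
Each variable $\sqrt n\,(\overline Y_{i,n}-\theta_i)/\sigma_i$ is standard normal. For $\eta>0$ and $t\ge K$, a union bound over $i\in[K]$ and $n\le t$ therefore shows that
\begin{equation}\label{eq:good}
G_t(\eta)\triangleq\bigl\{|\theta_{t,i}-\theta_i|\le\eta\sqrt{t\,v_{t,i}}\ \text{ for all } i\bigr\}
\quad\text{satisfies}\quad
\Prob\bigl(G_t(\eta)^c\bigr)\le2Kt\,e^{-\eta^2t/2}.
\end{equation}

\paragraph{Standardized gaps.}
For a round $t\ge K$ and arms $i\ne j$, write
\[
z_{ij}\triangleq\frac{\theta_i-\theta_j}{\sqrt{v_{t,i}+v_{t,j}}},\qquad
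\hat z_{ij}\triangleq\frac{\theta_{t,i}-\theta_{t,j}}{\sqrt{v_{t,i}+v_{t,j}}}.
\]
On $G_t(\eta)$, the triangle inequality gives $|\hat z_{ij}-z_{ij}|\le2\eta\sqrt t$ for all pairs. The event $\{\vartheta_j>\vartheta_i\}$ has posterior probability $Q(\hat z_{ij})$. Up to a null set it occurs whenever $j$ is best, and it prevents $i$ from being best. Hence
\begin{equation}\label{eq:sandwich}
\alpha_{t,j}\le Q(\hat z_{ij})\le1-\alpha_{t,i}.
\end{equation}

\paragraph{The Azuma--Hoeffding inequality.}
If $M$ is a sum of at most $n$ martingale differences, each bounded by $b$ in absolute value, then $\Prob(M>x)\le\exp(-x^2/(2nb^2))$ for $x>0$.

\subsection{Drift of the Potential: Proof of Proposition~\ref{prop:ids}}

\begin{proof}
Let $L\triangleq\max_i1/p_i^*$ and $X_t\triangleq N_{t,I_t}/p^*_{I_t}\in[0,Lt]$. Then $V_0=0$,
\[
V_{t+1}-V_t=\frac{2N_{t,I_t}+1}{p^*_{I_t}}\le2X_t+L,
\]
and $X_t=0$ for $t<K$. Let $t\ge K$. Since $v_{t,i}N_{t,i}/p_i^*=v_i^*$, on $\{J_t=(i,j)\}$ the \name{IDS} rule gives
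\[
\E[X_t\mid\Hist_t,J_t]
=\frac{v_{t,i}}{v_{t,i}+v_{t,j}}\cdot\frac{N_{t,i}}{p_i^*}
+\frac{v_{t,j}}{v_{t,i}+v_{t,j}}\cdot\frac{N_{t,j}}{p_j^*}
=R_t(i,j).
\]
Thus $R_t(J_t)\in[0,Lt]$, and $M_n\triangleq\sum_{K\le t<n}\bigl(X_t-R_t(J_t)\bigr)$ is a sum of martingale differences bounded by $Ln$.

Fix $\epsilon>0$. By the definition of $B_\epsilon$,
\[
\sum_{K\le t<n}R_t(J_t)\le(1+\epsilon)\frac{n^2}{2}+LnB_\epsilon.
\]
Summing the increments of $V_t$ and using \eqref{eq:chi}, we obtain for every $n\ge1$
\begin{equation}\label{eq:master}
\|\bm p_n-\bm p^*\|_2^2\le\epsilon+\frac{L(2B_\epsilon+1)}{n}+\frac{2M_n}{n^2}.
\end{equation}
By Azuma--Hoeffding, $\Prob(M_n>\epsilon n^2)\le\exp(-\epsilon^2n/(2L^2))$. Summing over $n$ shows that $S\triangleq\sup\{n:M_n>\epsilon n^2\}$, with $\sup\varnothing=0$, has an exponential tail. The right side of \eqref{eq:master} is at most $4\epsilon$ once $n>S$ and $n\ge L(2B_\epsilon+1)/\epsilon$. Therefore
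\[
T_{2\sqrt\epsilon}\le S+1+\frac{L(2B_\epsilon+1)}{\epsilon}.
\]
As $\epsilon$ is arbitrary, both claims follow.
\end{proof}

\subsection{Oversampled Pairs: Proof of Proposition~\ref{prop:ttts}}

We first record a deterministic fact.

\begin{lemma}\label{lem:weak}
In every round $t\ge K$, some arm $k\ne1$ satisfies $R_t(1,k)\le t$.
\end{lemma}

\begin{proof}
Put $x_i\triangleq N_{t,i}/p_i^*$, so that $v_{t,i}=v_i^*/x_i$. A weighted harmonic mean is at most the corresponding arithmetic mean, so
\[
R_t(1,k)=\frac{v_1^*+v_k^*}{v_1^*/x_1+v_k^*/x_k}\le\frac{v_1^*x_1+v_k^*x_k}{v_1^*+v_k^*}.
\]
If the lemma failed, we would have $v_1^*(x_1-t)+v_k^*(x_k-t)>0$ for all $k\ne1$. Multiply by $p_k^*/v_k^*$ and sum over $k\neq 1$. By \eqref{eq:stationarity}, the result is $\sum_ip_i^*(x_i-t)>0$. But this sum equals $\sum_iN_{t,i}-t=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ttts}]
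Let $g\triangleq|\theta_i-\theta_j|/\sqrt{v_i^*+v_j^*}>0$, so that $|z_{ij}|=g\sqrt{R_t(i,j)}$. Define $\eta>0$ by $g\sqrt{1+\epsilon}=g+5\eta$.

In every round $t\ge K$ there is an arm $k\ne i$ with $z_{ik}\le g\sqrt t$. If $i\ne1$, take $k=1$, for which $z_{i1}<0$. If $i=1$, take $k$ from Lemma~\ref{lem:weak}; then \eqref{eq:balance} gives $z_{1k}=g\sqrt{R_t(1,k)}\le g\sqrt t$.

On the $\Hist_t$-measurable event $G_t(\eta)\cap\{R_t(i,j)>(1+\epsilon)t\}$, we therefore have
\begin{equation}\label{eq:gap}
|\hat z_{ij}|\ge(g+3\eta)\sqrt t\qquad\text{and}\qquad\hat z_{ik}\le(g+2\eta)\sqrt t.
\end{equation}
Applying \eqref{eq:sandwich} to $(i,j)$ and $(j,i)$ gives $\alpha_{t,i}\alpha_{t,j}\le\min\{\alpha_{t,i},\alpha_{t,j}\}\le Q(|\hat z_{ij}|)$. Applying it to $(i,k)$ gives $1-\alpha_{t,i}\ge Q(\hat z_{ik})$. So on this event, by \eqref{eq:q} and \eqref{eq:shift},
\[
q_t(i,j)\le\frac{Q(|\hat z_{ij}|)}{Q(\hat z_{ik})}
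\le\frac{Q\bigl((g+3\eta)\sqrt t\bigr)}{Q\bigl((g+2\eta)\sqrt t\bigr)}
\le e^{-\eta^2t/2}.
\]
Taking expectations and adding the bound \eqref{eq:good} on $\Prob(G_t(\eta)^c)$ proves the proposition.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $\epsilon>0$. The means are distinct, so Proposition~\ref{prop:ttts} applies to every pair. Let $\eta$ be the smallest of the resulting constants. If $B_\epsilon>n$, then an $\epsilon$-oversampled pair is nominated in some round $t\ge n$. Hence
\[
\Prob(B_\epsilon>n)\le K^2\sum_{t\ge n}(2Kt+1)\,e^{-\eta^2t/2}.
\]
So every $B_\epsilon$ has an exponential tail, and by Proposition~\ref{prop:ids} so does every $T_\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ties}}\label{app:ties}

Proposition~\ref{prop:ttts} covers every pair that contains arm $1$. By Proposition~\ref{prop:ids}, it remains to prove the following.

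\begin{proposition}\label{prop:ties}
Let $i$ and $j$ be two different suboptimal arms, and let $A_t\triangleq\{R_t(i,j)>t\}$. Under \name{TTTS-IDS}, $\sum_{t\ge K}\Prob\bigl(J_t=(i,j),\,A_t\bigr)<\infty$.
\end{proposition}

The proof uses a bound on expected posterior odds.

\begin{lemma}\label{lem:odds}
Let $r(u)\triangleq Q(u)/Q(-u)$, and let $U\sim N(m,1)$ with $m>0$. Then
\[
\E[r(U)]\le e^{-m^2/4}+e^{-m^2/2}\bigl(m^{-1}+m^{-2}\bigr).
\]
\end{lemma}

\begin{proof}
On $\{U\ge0\}$ we have $r(U)\le2Q(U)$. If $Z$ is an independent standard normal variable, then $2\,\E[Q(U)]=2\,\Prob(Z>U)=2Q(m/\sqrt2)\le e^{-m^2/4}$ by \eqref{eq:shift}.

For $x\ge0$ we have $\varphi(x)\le(1+x)Q(x)$, because $Q(x)-\varphi(x)/(1+x)$ has derivative $-x\varphi(x)/(1+x)^2\le0$ and tends to $0$ at infinity. Since $r(-x)\le1/Q(x)$,
\[
\E\bigl[r(U)\mathbf 1\{U<0\}\bigr]\le\int_0^\infty\frac{\varphi(x+m)}{Q(x)}\,dx
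\le e^{-m^2/2}\int_0^\infty(1+x)e^{-mx}\,dx .
\]
The last integral equals $m^{-1}+m^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Set
\[
d\triangleq\frac{\theta_1-\theta_j}{2},\qquad y\triangleq\theta_j+d,\qquad a\triangleq v_i^*+v_j^*,\qquad
\eta\triangleq\frac{d}{4\sqrt a},\qquad
\rho_t\triangleq\frac{\Pi_t(\vartheta_1\le y)}{\Pi_t(\vartheta_1>y)}.
\]
If $j$ is best under $\bm\vartheta$, then either $\vartheta_j>y$ or all coordinates are at most $y$. By independence of the coordinates,
\[
\Pi_t\Bigl(\max_k\vartheta_k\le y\Bigr)=\rho_t\,\Pi_t\Bigl(\vartheta_1>y\ge\max_{k\ne1}\vartheta_k\Bigr)\le\rho_t\,\alpha_{t,1}.
\]
Hence $\alpha_{t,j}\le\Pi_t(\vartheta_j>y)+\rho_t\alpha_{t,1}$, and \eqref{eq:q} gives
\begin{equation}\label{eq:charge}
q_t(i,j)\le\frac{\Pi_t(\vartheta_j>y)}{1-\alpha_{t,i}}+\rho_t\,q_t(i,1).
\end{equation}

We bound both terms on the $\Hist_t$-measurable event $A_t\cap G_t(\eta)$, on which $v_{t,i},v_{t,j}\le a/t$. For the first term,
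\[
\frac{y-\theta_{t,j}}{\sqrt{v_{t,j}}}\ge d\sqrt{t/a}-\eta\sqrt t=3\eta\sqrt t
\qquad\text{and}\qquad \hat z_{i1}\le2\eta\sqrt t.
\]
By \eqref{eq:sandwich} and \eqref{eq:shift}, that term is at most $Q(3\eta\sqrt t)/Q(2\eta\sqrt t)\le e^{-\eta^2t/2}$.

For the second term, note that $v_{t,1}\ge\sigma_1^2/t$. So \name{IDS} selects arm $1$ from the pair $(i,1)$ with probability at least $\kappa\triangleq\sigma_1^2/(\sigma_1^2+a)$, and thus $q_t(i,1)\le\kappa^{-1}\Prob(I_t=1\mid\Hist_t)$. Combining \eqref{eq:charge} with \eqref{eq:good},
\[
\Prob\bigl(J_t=(i,j),\,A_t\bigr)\le(2Kt+1)\,e^{-\eta^2t/2}+\kappa^{-1}\,\E\bigl[\rho_t\mathbf 1\{I_t=1\}\bigr].
\]

The first term on the right is summable over $t$. For the second, we have $\rho_t=r(U_{N_{t,1}})$, where
\[
U_n\triangleq\frac{\sqrt n\,(\overline Y_{1,n}-y)}{\sigma_1}\sim N\Bigl(\frac{d\sqrt n}{\sigma_1},\,1\Bigr).
\]
Each value of $N_{t,1}$ occurs in at most one round with $I_t=1$. Therefore
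\[
\sum_{t\ge K}\E\bigl[\rho_t\mathbf 1\{I_t=1\}\bigr]\le\sum_{n\ge1}\E[r(U_n)],
\]
which is finite by Lemma~\ref{lem:odds}.
\end{proof}

\end{document}
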